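\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\Var}{Var}

\title{The exact total variation rate of constant step-size SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

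\begin{abstract}
Stochastic gradient descent (SGD) with a constant step-size $\gamma$, run on a smooth and strongly convex objective with diffuse noise, is a geometrically ergodic Markov chain. We identify its total variation convergence factor $\rho$ to first order in $\gamma$. Suppose that the noise has $p\geq2$ moments and that its law is continuous at the optimum. We prove that $\liminf(1-\rho)/\gamma\geq\min(\lambda,p\mu_\infty)$, where $\lambda$ is the least eigenvalue of the Hessian at the optimum and $\mu_\infty$ is the curvature at infinity. This value is the exact limit when $\lambda<p\mu_\infty$, and also when the gradient is asymptotically linear. It can exceed the Wasserstein contraction rate by an arbitrarily large factor. When the noise law is merely measurable in the parameter, $1-\rho$ is still of order $\gamma$, but the ratio can be exponentially small in the dimension, even for a perfectly conditioned quadratic. The proofs combine a parabolic Krylov--Safonov estimate for chains with square-integrable steps with a spectral stability argument. We apply the results to linear and logistic regression.
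\end{abstract}

\section{Introduction}

Let $\cL$ be a $\mu$-strongly convex and $L$-smooth function with minimizer $\ts$. Suppose that the problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\cL(\theta)
\end{equation}
has to be solved from unbiased estimates $G(\theta,\zeta)$ of $\nabla\cL(\theta)$. With i.i.d.\ samples $(\zeta_n)$ and a fixed step-size $\gamma$, the SGD iterates
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\gamma G(\theta_n,\zeta_n),\qquad n\geq0,
\end{equation}
form a homogeneous Markov chain, whose kernel we denote by $P_\gamma$. The ergodicity theorem of Merad and Ga\"iffas~\cite[Theorem 1]{MG} states that, for noise with controlled variance and a diffuse component, this chain has an invariant law $\pi_\gamma$ and
\begin{equation}\label{eq:MG}
\big\|\delta_{\theta_0}P_\gamma^n-\pi_\gamma\big\|_{\tv}\leq M\rho^n\big(1+\|\theta_0-\ts\|^2\big)
\end{equation}
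for some unspecified $\rho<1$ and $M<\infty$.

The value of $\rho$ governs the burn-in needed before a statement about $\pi_\gamma$ can be applied to the iterates. By analogy with gradient descent, one expects $\rho\approx1-\gamma\mu$. Merad and Ga\"iffas point out that renewal theory certifies a gap $1-\rho$ of order $(\gamma\mu)^3$ at best, and leave open whether this can be improved. They reach a factor close to $1-\gamma\mu$ only when the noise law is Lipschitz in Wasserstein distance and the kernel has a density which is Lipschitz in total variation. In this paper, we determine the first-order behavior of the best $\rho$. It turns out that $\mu$ is not the relevant constant.

\subsection{Main contributions}

\begin{itemize}
\item Our main result, Theorem~\ref{thm:exact}, concerns noise whose law is continuous at the single point $\ts$. For asymptotically linear gradients, it shows that the best factor in~\eqref{eq:MG} is
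\[
\rho=1-\gamma\min(\lambda,2\mu_\infty)+o(\gamma),
\]
where $\lambda=\lambda_{\min}(\nabla^2\cL(\ts))$ and $\mu_\infty\geq\mu$ is the curvature at infinity. The upper bound on $\rho$ does not require asymptotic linearity. With $p$ noise moments and a weight of degree $p$, the number $2$ is replaced by $p$. If $p>\lambda/\mu_\infty$, the factor from a fixed starting point, in the worst case over that point, is exactly $1-\gamma\lambda+o(\gamma)$.
\item Without any continuity of the noise law, we prove that $1-\rho$ is of order $\gamma$ (Theorem~\ref{thm:order}). The convergence bound is non-asymptotic. It uses two moments and a minorization near $\ts$, and answers the question left open in~\cite{MG}.
\item Continuity at $\ts$ cannot be dropped from the exact formula. For $\cL(\theta)=\|\theta\|^2/2$, we construct an isotropic noise, discontinuous only at $\ts$, such that $1-\rho\leq\gamma e^{-\kappa d}$ along a sequence of step-sizes tending to zero (Theorem~\ref{thm:slow}).
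\end{itemize}

\subsection{Related works}

\paragraph{SGD as a Markov chain.} Wasserstein convergence of~\eqref{eq:sgd} is proved in~\cite{DDB,MG}, and geometric ergodicity in total variation in~\cite{Yu,MG}. The Gaussian limit of the rescaled invariant law goes back to~\cite{Pflug}; see~\cite{CMM} and, for recent sharp Wasserstein error bounds,~\cite{Seo}. For diffusions with small additive noise, the linearization at the equilibrium is known to determine the cutoff time~\cite{BJ}. These results suggest that $\lambda$ should play a role. They do not determine $\rho$, which is defined by letting $n\to\infty$ at fixed $\gamma$, so that the distance to equilibrium falls below the error of any Gaussian approximation.

\paragraph{Quantitative total variation bounds.} One-step drift and minorization conditions give explicit rates~\cite{Bax}, whose limitations are analyzed in~\cite{QH}. Coupling methods give much better ones for Euler schemes with additive noise, Gaussian~\cite{EM} or not~\cite{HMW}. The closest result to ours is~\cite[Proposition 5]{MG}, which transfers a Wasserstein contraction to total variation by the method of~\cite{MS}. It is an upper bound on $\rho$, relies on global Lipschitz conditions, and is never smaller than $1-\gamma\mu$.

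\paragraph{Regularity and spectral stability.} We use a discrete form of the estimate of Krylov and Safonov~\cite{KS}. Versions are known for difference operators on meshes~\cite{KT} and, in the elliptic case, for chains with bounded symmetric steps having a uniform component~\cite{ABP}. We need a parabolic version for unbounded, asymmetric steps with a drift, and prove it in full. The proof adapts Savin's sliding paraboloids~\cite{Savin} and the stacked covering argument presented in~\cite{IS}. In continuous time, such estimates have been used to prove mixing in~\cite{Ver,ZZ}. Our spectral argument is in the tradition of~\cite{Ans,KL}, and uses the known link between drift conditions and essential spectral radii~\cite{Wu}.

\subsection{Paper organization}

Section~\ref{sec:setting} gives the assumptions. Section~\ref{sec:order} treats measurable noise and Section~\ref{sec:exact} gives the exact rate. Section~\ref{sec:applications} works out two examples and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

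\section{Setting and notations}\label{sec:setting}

We write $B(x,r)$ for a closed Euclidean ball, $\cU_s$ for the uniform law on $B(0,s)$ and $\cD(X)$ for the law of $X$. We set $\|X\|_{L_p}=(\E\|X\|^p)^{1/p}$ and $\|\nu-\nu'\|_{\tv}=\sup_A|\nu(A)-\nu'(A)|$. The Wasserstein distance of order $p$ is $\cW_p$, and $\wedge,\vee$ denote minimum and maximum.

\begin{assumption}\label{asm:objective}
The objective $\cL$ is $\mu$-strongly convex and $\nabla\cL$ is $L$-Lipschitz, with $0<\mu\leq L$.
\end{assumption}

\begin{assumption}\label{asm:noise}
The map $G$ is jointly measurable, and the noise $\eps(\theta)=G(\theta,\zeta)-\nabla\cL(\theta)$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item (Centering) $\E\,\eps(\theta)=0$ for all $\theta$.
\item (Local minorization) There are $\beta,s,r_0>0$ such that $\cD(\eps(\theta))\geq\beta\,\cU_s$ for $\|\theta-\ts\|\leq r_0$.
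\item (Variance) $\E\|\eps(\theta)\|^2\leq\sigma^2+L_\sigma^2\|\theta-\ts\|^2$ for all $\theta$.
\end{enumerate}
\end{assumption}

Only (ii) differs from the hypotheses of~\cite[Theorem 1]{MG}. There, the noise at every $\theta$ has a density component which is bounded below on each compact set. The proof in~\cite{MG} takes the infimum of these lower bounds over a compact set of parameters. We therefore read that hypothesis as
\begin{equation}\label{eq:global}
\forall A>0\quad\exists\beta_A>0:\qquad\cD(\eps(\theta))\geq\beta_A\,\cU_A\quad\text{whenever }\|\theta-\ts\|\leq A,
\end{equation}
which is stronger than (ii). Some uniformity in $\theta$ is indispensable, since without it an invariant probability need not exist (Section~\ref{sec:uniformity}).

The step-size threshold of~\cite{MG} and the scale of the stationary fluctuations are
\[
\bar\gamma=\frac{2\mu}{\mu^2+(\mu L\vee L_\sigma^2)}\qquad\text{and}\qquad r_\gamma=\sigma\sqrt{\gamma/\mu}.
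\]
When $\pi_\gamma$ exists and is unique, we put $\Delta_\gamma(n,\theta)=\|\delta_\theta P_\gamma^n-\pi_\gamma\|_{\tv}$ and define, for $p\geq2$,
\[
\rho_{\gamma,p}=\inf\Big\{\rho>0:\ \sup_{n,\theta}\frac{\Delta_\gamma(n,\theta)}{\rho^n(1+\|\theta-\ts\|^p)}<\infty\Big\},
\qquad
\rho_\gamma=\sup_\theta\limsup_{n\to\infty}\Delta_\gamma(n,\theta)^{1/n}.
\]
Thus $\rho_{\gamma,2}$ is the best factor in~\eqref{eq:MG} when $M$ is independent of $\theta_0$, and $\rho_\gamma$ is the best one when $M$ may depend on $\theta_0$. Clearly $\rho_\gamma\leq\rho_{\gamma,p}\leq\rho_{\gamma,2}$.

\section{Markov Chain and Geometric Ergodicity}\label{sec:order}

We first determine the order of $1-\rho$, with no condition on how the noise law varies with $\theta$.

\begin{theorem}\label{thm:order}
Let Assumptions~\ref{asm:objective} and~\ref{asm:noise} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $c_0,c,C>0$, depending only on $d,\beta,\sigma/s$ and $L/\mu$, such that for
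\[
\gamma\leq\gamma_0:=\frac{\bar\gamma}{2}\wedge\frac{c_0}{\mu}\wedge\frac{c_0\mu r_0^2}{\sigma^2}
\]
the chain has a unique invariant probability $\pi_\gamma$, and for all $n$ and $\theta$,
\begin{equation}\label{eq:order}
\Delta_\gamma(n,\theta)\leq C\Big(1+\frac{\|\theta-\ts\|}{r_\gamma}\Big)e^{-c\gamma\mu n}.
\end{equation}
\item If~\eqref{eq:global} holds and $\gamma_1<\bar\gamma$, the same conclusion holds for all $\gamma\leq\gamma_1$, with constants $c,C$ depending on the problem and on $\gamma_1$, but not on $\gamma$.
\item The order $\gamma$ is optimal: $\limsup_{\gamma\to0}(1-\rho_{\gamma,2})/\gamma\leq2L$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:order} is proved in Section~\ref{sec:proof_order}. One-step minorization is inefficient here because a step has length of order $\gamma$, whereas $\pi_\gamma$ has width of order $\sqrt\gamma$. We show instead that two chains started in the bulk of $\pi_\gamma$ have laws which overlap by a fixed amount after $O(1/\gamma)$ steps. This is the role of the Krylov--Safonov estimate. The constant $c$ can be computed from the proof, but it is very small in high dimension. Theorem~\ref{thm:slow} below shows that it must decay at least exponentially in $d$.

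\section{Exact Convergence Rate}\label{sec:exact}

To identify the constant, we add regularity at one point. Fix a real number $p\geq2$.

\begin{assumption}\label{asm:point}
The following conditions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The gradient $\nabla\cL$ is differentiable at $\ts$, with derivative $H$.
\item There is $K_p<\infty$ such that $\|\eps(\theta)\|_{L_p}\leq K_p(1+\|\theta-\ts\|)$ for all $\theta$.
\item $\cW_p\big(\cD(\eps(\theta)),\cD(\eps(\ts))\big)\to0$ as $\theta\to\ts$.
\end{enumerate}
\end{assumption}

For $p=2$, condition (ii) follows from Assumption~\ref{asm:noise}. Condition (iii) is then much weaker than the global $\cW_2$-Lipschitz condition of~\cite[Assumption 5]{MG}, and $P_\gamma$ need not be a Wasserstein contraction. Define
\[
\lambda=\lambda_{\min}(H)\qquad\text{and}\qquad\mu_\infty=\liminf_{\|\theta\|\to\infty}\frac{\langle\nabla\cL(\theta),\theta-\ts\rangle}{\|\theta-\ts\|^2}.
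\]
Both numbers lie in $[\mu,L]$. We call the gradient \emph{asymptotically linear} if $\nabla\cL(\theta)=H_\infty\theta+o(\|\theta\|)$ at infinity for a symmetric matrix $H_\infty$. In that case $\mu_\infty=\lambda_{\min}(H_\infty)$. This holds for least squares and for any smooth Lipschitz loss with a ridge penalty.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{asm:objective},~\ref{asm:noise} and~\ref{asm:point} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $0<a<\lambda\wedge p\mu_\infty$, there are $C_a,\gamma_a>0$ such that, for all $\gamma\leq\gamma_a$, $n\geq0$ and $\theta\in\R^d$,
\[
\Delta_\gamma(n,\theta)\leq C_a\Big(1+\frac{\|\theta-\ts\|^p}{r_\gamma^p}\Big)e^{-a\gamma n}.
\]
\item If $\lambda<p\mu_\infty$, then
\[
\lim_{\gamma\to0}\frac{1-\rho_\gamma}{\gamma}=\lim_{\gamma\to0}\frac{1-\rho_{\gamma,p}}{\gamma}=\lambda.
\]
\item If the gradient is asymptotically linear, then
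\[
\lim_{\gamma\to0}\frac{1-\rho_{\gamma,p}}{\gamma}=\lambda\wedge p\mu_\infty.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:exact} is proved in Section~\ref{sec:proof_exact}. Part (a) gives $\rho_{\gamma,p}\leq1-\gamma\mu+o(\gamma)$, so that convergence in total variation is at least as fast, to first order, as anticipated in~\cite{MG}. It is strictly faster whenever $\lambda>\mu$. The limit does not involve the dimension, the noise covariance or the minorization constant. These affect only $C_a$ and $\gamma_a$, which are obtained by compactness and are not explicit.

The two terms of the minimum have different origins. Near $\ts$, the rescaled chain resembles an Ornstein--Uhlenbeck process, whose slowest mode decays at rate $\lambda$. Far from $\ts$, a chain started at distance about $e^{\gamma\mu_\infty n}$ may need $n$ steps to arrive, and the weight compensates for this only by a factor $e^{p\gamma\mu_\infty n}$. The theorem says that there is no other slow mechanism. If continuity at $\ts$ fails, there is one.

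\begin{theorem}\label{thm:slow}
There are absolute constants $\kappa>0$ and $d_0$ with the following property. For $d\geq d_0$ and $\cL(\theta)=\|\theta\|^2/2$ on $\R^d$, there is a noise satisfying~\eqref{eq:global} and Assumption~\ref{asm:noise}, with $\beta=1/4$ and $\sigma/s=2$, such that
\[
\limsup_{k\to\infty}\frac{1-\rho_{\gamma_k}}{\gamma_k}\leq e^{-\kappa d}\qquad\text{for }\gamma_k=e^{-\pi k/2}.
\]
The law of $\eps(\theta)$ is rotation invariant and continuous in $\theta\neq\ts$, and each of its moments is bounded in $\theta$.
\end{theorem}

The construction is in Section~\ref{sec:proof_slow}. The noise variance oscillates between $1$ and $3$ as a function of $\log\|\theta\|$. Its outward push balances the gradient on several concentric shells, and moving from one shell to another takes a time exponential in $d$. Since $\mu=\lambda=\mu_\infty=L=1$ here, the expectation $\rho\approx1-\gamma\mu$ is false under the hypotheses of~\cite[Theorem 1]{MG} alone.

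\section{Applications}\label{sec:applications}

\subsection{Linear regression}

Let $Y=X^\top\ts+\xi$, where $\xi$ is centered and independent of $X$, and $\E\|X\|^4+\E\xi^2<\infty$. Assume that $X$ and $\xi$ have densities bounded below on $B(0,a)$ and $[-a,a]$ respectively. For least squares, with $H=\E XX^\top$ and $u=\theta-\ts$, the noise is
\[
\eps(\theta)=X(X^\top u-\xi)-Hu.
\]
It is centered and Lipschitz in $L_2$ as a function of $u$, so only the minorization needs checking. For $\|u\|\leq1/2$, the pair $(X,X^\top u-\xi)$ has a density bounded below on $B(0,a)\times[a/4,a/2]$, uniformly in $u$. The product of its components therefore has a density bounded below on $B(0,a^2/4)$. Assumption~\ref{asm:noise}(ii) follows, with $s=a^2/8$ and $r_0$ small.

Here $\lambda=\mu_\infty=\lambda_{\min}(H)$. By Theorem~\ref{thm:exact}(b), both $\rho_\gamma$ and $\rho_{\gamma,2}$ equal $1-\gamma\lambda_{\min}(H)+o(\gamma)$.

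\subsection{Logistic regression}

Let $\varsigma(t)=1/(1+e^{-t})$, let $Y\in\{-1,1\}$ satisfy $\Proba(Y=1|X)=\varsigma(X^\top\theta^\natural)$, and consider
\[
\cL(\theta)=-\E\log\varsigma(YX^\top\theta)+\frac\mu2\|\theta\|^2.
\]
Assume that $X$ has moments of all orders and a density bounded below on compact sets. The same is then true of $Z=YX$. The noise is $\eps(\theta)=\E F_\theta(Z)-F_\theta(Z)$, where $F_\theta(z)=z\varsigma(-z^\top\theta)$. By dominated convergence, Assumption~\ref{asm:point} holds for every $p$.

For the minorization, note that $h(t)=t\varsigma(-t)$ increases from $-\infty$, with $h'>0$, up to its unique maximizer $t_*>0$. The Jacobian determinant of $F_\theta$ is $\varsigma(-t)^{d-1}h'(t)$ at $t=z^\top\theta$. Hence $F_\theta$ is a diffeomorphism from $\{z^\top\theta<t_*\}$ onto $\{w^\top\theta<h(t_*)\}$. The latter set contains $\E F_\theta(Z)$, because $\E h(Z^\top\theta)<h(t_*)$. The inverse function theorem, with $\theta$ as a parameter, now gives Assumption~\ref{asm:noise}(ii).

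Since $\nabla\cL(\theta)=\mu\theta+O(1)$, Theorem~\ref{thm:exact} yields
\[
\rho_{\gamma,2}=1-\gamma(\lambda\wedge2\mu)+o(\gamma)\qquad\text{and}\qquad\rho_\gamma=1-\gamma\lambda+o(\gamma),
\]
with $\lambda=\mu+\lambda_{\min}\big(\E[\varsigma'(X^\top\ts)XX^\top]\big)$. As $\|\ts\|\leq\|\theta^\natural\|$, the constant $\lambda$ stays bounded away from zero when $\mu\to0$. In contrast, comparing the means of $P_\gamma(\theta,\cdot)$ and $P_\gamma(\ts,\cdot)$ for large $\theta$ shows that no global Wasserstein contraction factor is smaller than $1-\gamma\mu$.

\section{Conclusion and Discussion}\label{sec:conclusion}

For small step-sizes and noise which is continuous at the optimum, the total variation rate of SGD is set by the curvature at the optimum, unless the term $p\mu_\infty$ is smaller. For measurable noise the time scale is still $1/\gamma$, but the noise alone can create metastability. We have not obtained an effective threshold $\gamma_a$ in Theorem~\ref{thm:exact}, nor the optimal dependence of $c$ on $d$ in Theorem~\ref{thm:order}. When $\lambda\geq p\mu_\infty$, we have only an upper bound on the pointwise factor $\rho_\gamma$, whose exact value should depend on the tails of the noise.

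\appendix

\section{Preliminary lemmas}

Replacing $\theta$, $\cL$, $G$ and $\gamma$ by $\mu(\theta-\ts)/\sigma$, $\mu\cL/\sigma^2$, $G/\sigma$ and $\gamma\mu$, we may assume that
\[
\ts=0,\qquad\mu=\sigma=1,\qquad r_\gamma=\sqrt\gamma.
\]
This divides $L,L_\sigma,\lambda,\mu_\infty$ by $\mu$, and turns $s,r_0$ into $s/\sigma,\mu r_0/\sigma$. Unless stated otherwise, $\gamma\leq\bar\gamma/2=1/(1+(L\vee L_\sigma^2))$. We write $Y_n=\theta_n/\sqrt\gamma$ and denote the kernel of this chain by $Q_\gamma$. The gradient descent sequence started at $\theta_0$ is $(\vartheta_n)$.

\subsection{Moment bounds}

For $p\geq2$ and random vectors $X,Z\in L_p$ with $\E[Z|X]=0$, we have
\begin{equation}\label{eq:smooth}
\|X+Z\|_{L_p}^2\leq\|X\|_{L_p}^2+(p-1)\|Z\|_{L_p}^2.
\end{equation}
This standard inequality is a special case of~\cite{RX}. We also use that $\theta\mapsto\theta-\gamma\nabla\cL(\theta)$ is $(1-\gamma)$-Lipschitz for $\gamma\leq2/(1+L)$, which follows from~\cite[Theorem 2.1.12]{Nes}. In particular, as in~\cite{MG}, for every $\gamma<\bar\gamma$,
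\begin{equation}\label{eq:onestep}
\E\|\theta_{n+1}\|^2\leq\big((1-\gamma)^2+\gamma^2L_\sigma^2\big)\E\|\theta_n\|^2+\gamma^2.
\end{equation}

\begin{lemma}\label{lem:moments}
For a deterministic starting point, $\E\|Y_n\|^2\leq(1-\gamma)^n\|Y_0\|^2+1$. Suppose moreover that Assumption~\ref{asm:point}(ii) holds, as it always does for $p=2$, and put $A_p=2(p-1)K_p^2$. Then, for $\gamma\leq1/(1+A_p)$,
\[
\|Y_n\|_{L_p}^2\leq(1-\gamma)^n\|Y_0\|^2+A_p,\qquad\|\theta_n-\vartheta_n\|_{L_p}^2\leq A_p\gamma(2+\|\theta_0\|^2).
\]
\end{lemma}

\begin{proof}
For $\gamma\leq\bar\gamma/2$, the factor in~\eqref{eq:onestep} is at most $1-\gamma$, which gives the first claim. By~\eqref{eq:smooth}, both $x_n=\|\theta_n\|_{L_p}^2$ and $x_n=\|\theta_n-\vartheta_n\|_{L_p}^2$ satisfy
\[
x_{n+1}\leq(1-\gamma)^2x_n+A_p\gamma^2\big(1+\|\theta_n\|_{L_p}^2\big).
\]
For the first sequence, the right side is at most $(1-\gamma)x_n+A_p\gamma^2$. This gives the second claim, and hence $\|\theta_n\|_{L_p}^2\leq\|\theta_0\|^2+1$. Inserting this bound in the recursion for the second sequence gives the last claim.
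\end{proof}

\subsection{A Krylov--Safonov estimate for square-integrable steps}

Let $R=2^J$, $\cK=[0,R)^d$ and $\Omega=\{x:\operatorname{dist}(x,\cK)\leq R\}$. In this subsection, $\sP$ is any Markov kernel on $\R^d$ such that, for $x\in\Omega$ and $X\sim\sP(x,\cdot)$,
\begin{equation}\label{eq:H}
\|\E X-x\|\leq\frac\Lambda R,\qquad\E\|X-x\|^2\leq\Lambda,\qquad\sP(x,dz)\geq b\,\mathbf 1_{\|z-x\|\leq3\sqrt d}\,dz.
\end{equation}
All constants may depend on $d,b,\Lambda$, but not on $R$ or $\sP$.

\begin{proposition}\label{prop:KS}
There are $j_0$ and $\kappa>0$ such that, if $J\geq j_0$, then $\|\delta_x\sP^{3R^2}-\delta_y\sP^{3R^2}\|_{\tv}\leq1-\kappa$ for all $x,y\in\cK$.
\end{proposition}

A \emph{supersolution} is a bounded Borel function $u:\{0,\dots,3R^2\}\times\R^d\to[0,\infty)$ such that $u(n,x)\geq\int u(n+1,z)\sP(x,dz)$ for $n<3R^2$ and $x\in\Omega$. The first lemma propagates lower bounds backward in time.

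\begin{lemma}\label{lem:tube}
For each $m\geq1$ there is $\tau(m)\in(0,1]$ with the following property. Let $u$ be a supersolution, $x,y\in\cK$ and $0\leq n<n+k\leq3R^2$. If $\|x-y\|\leq\sqrt{dk}$ and $\sqrt k/m\leq w\leq\sqrt k\wedge R$, then
\[
u(n,x)\geq\tau(m)\inf_{B(y,w)}u(n+k,\cdot).
\]
\end{lemma}

\begin{proof}
Put $v=(y-x)/k$ and $c_i=x+iv$ for $0\leq i\leq k$. Then $\|v\|\leq\sqrt d(1\wedge w^{-1})$ and $B(c_i,w)\subset\Omega$. Writing $|\cdot|$ for volume, set
\[
A=4(\Lambda+d),\qquad b'=b\,|B(0,1/2)|/16,\qquad q=3A\vee(A^2/b'),\qquad w_0=9\vee\sqrt{2q}.
\]
If $w<w_0$, then $k\leq m^2w_0^2$ and $w\geq1/m$. From any point of $B(c_i,1/m)$, the chain enters $B(c_{i+1},1/m)$ with probability at least $b|B(0,1/m)|$. Multiplying these $k$ bounds proves the claim in this case.

Now let $w\geq w_0$ and $\psi(a)=(1-\|a\|^2)_+^2$. We show that for $i<k$, any $z$, and $X\sim\sP(z,\cdot)$,
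\begin{equation}\label{eq:barrier}
\E\,\psi\Big(\frac{X-c_{i+1}}w\Big)\geq\Big(1-\frac q{w^2}\Big)\psi\Big(\frac{z-c_i}w\Big).
\end{equation}
We may assume that $a=(z-c_i)/w$ has norm less than $1$. Put
\[
g=1-\|a\|^2,\qquad Z=(X-z-v)/w,\qquad D=-2\langle a,Z\rangle-\|Z\|^2.
\]
By~\eqref{eq:H}, $\|\E Z\|\leq(\Lambda+\sqrt d)/w^2$ and $\E\|Z\|^2\leq2(\Lambda+d)/w^2$, so $\E D\geq-A/w^2$. Since $\psi(a+Z)=(g+D)_+^2\geq g^2+2gD+D_+^2$, the left side of~\eqref{eq:barrier} is at least
\[
g^2-2Ag/w^2+\E D_+^2.
\]
If $\|a\|<1/2$, then $2Ag\leq3Ag^2$ and~\eqref{eq:barrier} follows. Otherwise, consider the event $wZ\in B(-a/\|a\|,1/2)$. Its probability is at least $16b'$, and on it $D\geq\frac1{2w}-\frac9{4w^2}\geq\frac1{4w}$. Thus $\E D_+^2\geq b'/w^2$, and~\eqref{eq:barrier} follows from $b'-2Ag\geq-A^2g^2/b'$.

Let $h=\inf_{B(y,w)}u(n+k,\cdot)$. Backward induction gives $u(n+i,z)\geq h(1-q/w^2)^{k-i}\psi((z-c_i)/w)$. At $i=0$ and $z=x$, this is at least $he^{-2qm^2}$.
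\end{proof}

A \emph{site} is a set $\{n\}\times C$, where $0\leq n<3R^2$ and $C\subset\cK$ is a half-open unit lattice cube. A \emph{box of level} $j\leq J$ is a set $\{t,\dots,t+r^2-1\}\times S$, where $r=2^j$, the time $t<3R^2$ is a nonnegative multiple of $r^2$, and $S\subset\cK$ is a dyadic cube of side $r$. It consists of $r^{d+2}$ sites. Two boxes are either nested or disjoint.

\begin{lemma}\label{lem:measure}
There is $\eta\in(0,1)$ with the following property. Consider a box as above, and let $o$ be the center of $S$. If a supersolution satisfies $u\geq1$ on all but fewer than $\eta r^{d+2}$ sites of the box, then $u(t,\cdot)\geq1/4$ on $B(o,r/8)$.
\end{lemma}

\begin{proof}
Suppose that $u(t,x_0)<1/4$ for some $x_0\in B(o,r/8)$. Call a site \emph{bad} if $u<1$ at one of its points. We find many bad sites in the box. For $y\in B(x_0,r/8)$ and $t\leq n\leq t+r^2$, define
\[
\phi_y(n,x)=u(n,x)+\frac{16\|x-y\|^2+n-t}{r^2},\qquad M_n(y)=1\wedge\min_{n\leq k\leq t+r^2}\ \inf_{x\in\R^d}\phi_y(k,x).
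\]
The sequence $M_n(y)$ is nondecreasing, with $M_t(y)\leq1/2$ and $M_{t+r^2}(y)=1$.

Call $n$ a \emph{contact time} of $y$ if $M_n(y)<M_{n+1}(y)$. At such a time, choose $x$ with
\[
\phi_y(n,x)<M_{n+1}(y)\wedge\big(M_n(y)+r^{-2}\big).
\]
Then $u(n,x)<1$ and $\|x-y\|<r/4$, so $x\in S$. The site $\{n\}\times C$ containing $(n,x)$ is therefore a bad site of the box. We call it a \emph{contact site} of $y$.

The function $h_y=\phi_y(n+1,\cdot)-M_{n+1}(y)$ is nonnegative on $\R^d$. For $X\sim\sP(x,\cdot)$, condition~\eqref{eq:H} gives $\E\|X-y\|^2\leq\|x-y\|^2+3\Lambda/2$. With $A'=24\Lambda+2$, the minorization and the supersolution inequality yield
\begin{equation}\label{eq:contact}
0\leq b\int_Ch_y\leq\E h_y(X)\leq\frac{A'}{r^2}-\big(M_{n+1}(y)-M_n(y)\big).
\end{equation}
Each increment of $M_n(y)$ is thus at most $A'/r^2$. Hence $y$ has at least $r^2/(2A')$ contact sites.

Suppose that $y$ and $y'$ share the contact site $\{n\}\times C$. The function $h_y-h_{y'}$ is affine, with gradient $32(y'-y)/r^2$. By~\eqref{eq:contact}, its $L_1(C)$ norm is at most $2A'/(br^2)$. Any affine function $\ell$ satisfies $\int_C|\ell|\geq\|\nabla\ell\|_\infty/4$, so $\|y-y'\|_\infty\leq A'/(4b)$.

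Distinct points of the grid $x_0+(A'/b)\Z^d$ consequently have no contact site in common. At least $\big(rb/(8\sqrt dA')\big)^d$ grid points lie in $B(x_0,r/8)$. The box therefore has at least $\eta r^{d+2}$ bad sites, where $\eta=(2A')^{-1}\big(b/(8\sqrt dA')\big)^d$.
\end{proof}

\begin{lemma}\label{lem:harnack}
There are $j_0$ and $\kappa_0>0$ such that the following holds for $J\geq j_0$. If a supersolution satisfies $u\geq1$ on at least half of the sites with times in $[2R^2,3R^2)$, then $u(0,\cdot)\geq\kappa_0$ on $\cK$.
\end{lemma}

\begin{proof}
Choose positive integers $m$, $I$ and $j_0$, in this order, such that
\[
\chi:=\frac1{(1-\eta)(1+2/m)}>1,\qquad\chi^I>4,\qquad I(m+2)4^{-j_0}\leq1.
\]
Put $j_*=J-j_0$ and $\tau_1=\tau(16\sqrt{m+2})/4$. For a union of sites $E$, let $\#E$ be its number of sites. Call a box \emph{$E$-full} if the proportion of its sites outside $E$ is less than $\eta$. We construct unions of sites $E_i$, $i\leq I$, such that
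\[
u\geq\tau_1^i\text{ on }E_i,\qquad\#E_i\geq\chi^iR^{d+2}/2,\qquad\text{all times in $E_i$ are at least }2R^2-i(m+2)4^{j_*}.
\]
In particular these times are at least $R^2$. The hypothesis provides $E_0$. We stop as soon as some box of level $j_*$ is $E_i$-full.

Suppose that $i<I$ and that we have not stopped. Consider the boxes of level at most $j_*$ which are not $E_i$-full but contain an $E_i$-full box of the level just below. They cover $E_i$, since each site of $E_i$ is a full box of level $0$ and no box of level $j_*$ is full. The maximal ones are disjoint and not full, so their union $U$ satisfies
\begin{equation}\label{eq:CZ}
\#E_i\leq(1-\eta)\#U.
\end{equation}
To each maximal box $[t,t+\ell)\times S$, associate the \emph{stack} $[t-(m+1)\ell,t-\ell)\times S$, where intervals consist of integers. Let $E_{i+1}$ be the union of the stacks. Each of these boxes meets $E_i$ and has $\ell\leq4^{j_*}$, so the times in $E_{i+1}$ are as required.

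Let $(n,x)$ belong to the stack of such a box. The box contains a full box with side $r=\sqrt\ell/2$, spatial center $o$ and initial time $t'$. By Lemma~\ref{lem:measure}, $u(t',\cdot)\geq\tau_1^i/4$ on $B(o,r/8)$. The delay $k=t'-n$ lies in $[4r^2,4(m+2)r^2]$, and $\|x-o\|\leq2r\sqrt d\leq\sqrt{dk}$. Lemma~\ref{lem:tube} with $w=r/8$ gives $u(n,x)\geq\tau_1^{i+1}$.

To count sites, fix a unit cube $C$. Let $[a,a+h)$ be a maximal interval of times $n$ with $\{n\}\times C\subset E_{i+1}$. A stack contributing to this interval has $m\ell\leq h$, so the times of its box lie in $[a,a+h+\lfloor2h/m\rfloor)$. Summing over intervals and cubes gives $\#U\leq(1+2/m)\#E_{i+1}$. With~\eqref{eq:CZ}, we get $\#E_{i+1}\geq\chi\#E_i$, which completes the induction step.

There are only $2R^{d+2}$ sites with times in $[R^2,3R^2)$, so the construction stops at some $i<I$. We then have an $E_i$-full box with side $r=2^{-j_0}R$ and initial time $t\in[R^2,3R^2)$. Apply Lemma~\ref{lem:measure} to this box, and then Lemma~\ref{lem:tube} with $n=0$, $k=t$ and $w=r/8$. This gives $u(0,\cdot)\geq\tau(14\cdot2^{j_0})\tau_1^I/4$ on $\cK$.
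\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KS}]
Let $f:\R^d\to[0,1]$ be Borel and $u(n,\cdot)=\sP^{3R^2-n}f$. After replacing $f$ by $1-f$ if necessary, we have $\int_Cu(n+1,\cdot)\geq1/2$ for at least half of the sites $\{n\}\times C$ with $n\geq2R^2$. By~\eqref{eq:H}, $u\geq b/2$ on these sites. Lemma~\ref{lem:harnack}, applied to $2u/b$, shows that $\sP^{3R^2}f$ takes its values in $[\kappa_0b/2,1]$ on $\cK$. We take $\kappa=\kappa_0b/2$.
\end{proof}

\section{Proof of Geometric Ergodicity}

\subsection{Overlap and slow return from infinity}

\begin{lemma}\label{lem:overlap}
Let $A\geq1$ and $B_0=768d/s^2$. There is $\kappa\in(0,1)$, depending only on $A,d,\beta,s,L$, with the following property. For each $\varrho\in(0,A]$, there is $c'>0$, depending only on these quantities and $\varrho$, such that for $\gamma\leq c'(1\wedge r_0^2)$,
\[
\|\delta_yQ_\gamma^n-\delta_{y'}Q_\gamma^n\|_{\tv}\leq1-\kappa\qquad\text{if }\|y_0\|\leq A,\quad y,y'\in B(y_0,\varrho),\quad n\geq B_0\varrho^2/\gamma.
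\]
\end{lemma}

\begin{proof}
Put $a=4\sqrt d/s$ and $X_n=aY_n/\sqrt\gamma$. The increments of this chain are $-a\nabla\cL(\theta_n)-a\eps(\theta_n)$. Let $R$ be the power of two in $(2a\varrho/\sqrt\gamma,4a\varrho/\sqrt\gamma]$, and translate $\cK$ so that its center is $ay_0/\sqrt\gamma$. Then $\cK$ contains the image of $B(y_0,\varrho)$, and points of $\Omega$ correspond to $\|Y\|\leq A':=7\sqrt dA$.

Require that $\sqrt\gamma A'\leq r_0$ and $aL\sqrt\gamma A'\leq1$. On $\Omega$, the mean increment has norm at most
\[
aL\sqrt\gamma A'\leq1\wedge(4a^2LAA'/R).
\]
Since $\gamma L_\sigma^2\leq1$, the second moment of the increment is at most $1+a^2(1+A'^2)$. Finally, $\cD(-a\eps(\theta))\geq\beta\,\cU_{4\sqrt d}$. Hence~\eqref{eq:H} holds with $b=\beta/|B(0,4\sqrt d)|$ and a constant $\Lambda$ independent of $\varrho$ and $\gamma$. Once $2a\varrho/\sqrt\gamma\geq2^{j_0}$, Proposition~\ref{prop:KS} applies. We conclude because $3R^2\leq B_0\varrho^2/\gamma$ and total variation distances do not increase with time.
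\end{proof}

The next lemma uses the existence of $\pi_\gamma$ and the bound $\int\|\theta\|^2d\pi_\gamma\leq\gamma$. Both are established, independently of it, in the proof of Theorem~\ref{thm:order}(a).

\begin{lemma}\label{lem:far}
Under Assumptions~\ref{asm:objective} and~\ref{asm:noise}, $\limsup_{\gamma\to0}(1-\rho_{\gamma,p})/\gamma\leq pL$ for all $p\geq2$. If the gradient is asymptotically linear, the bound improves to $p\mu_\infty$.
\end{lemma}

\begin{proof}
We begin with the asymptotically linear case. Fix a small $\eta>0$ and let $N=\lceil1/\gamma\rceil$. We have $\|\nabla\cL(\theta)-H_\infty\theta\|\leq\eta\|\theta\|/8+C_\eta$ and $\|\vartheta_n\|\leq\|\theta_0\|$. Therefore
\[
\|\vartheta_N-(I-\gamma H_\infty)^N\theta_0\|\leq\eta\|\theta_0\|/4+2C_\eta.
\]
By Lemma~\ref{lem:moments} with exponent $2$ and Chebyshev's inequality, there is $D\geq1$ such that, for all small $\gamma$ and $\|\theta_0\|\geq D$,
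\begin{equation}\label{eq:far}
\Proba\big(\|\theta_N-e^{-H_\infty}\theta_0\|\leq\eta\|\theta_0\|\big)\geq1-\eta.
\end{equation}
Let $\Pi$ be the orthogonal projection on the eigenspace of $H_\infty$ for $\mu_\infty$. Define the cone $\mathcal C=\{\theta:\|\theta-\Pi\theta\|\leq\|\Pi\theta\|\}$ and put $q=e^{-\mu_\infty}-2\eta$. If $\theta_0\in\mathcal C$, the event in~\eqref{eq:far} implies $\|\Pi\theta_N\|\geq q\|\Pi\theta_0\|$. For small $\eta$ it also implies $\theta_N\in\mathcal C$. This is trivial if $\Pi=I$. Otherwise $\|\theta_N-\Pi\theta_N\|\leq(e^{-\mu'}+2\eta)\|\Pi\theta_0\|$, where $\mu'>\mu_\infty$ is the next eigenvalue.

For $j\geq1$, put $D_j=D(1-\eta)^{-j/2}$ and start from a point in the range of $\Pi$ with norm $D_jq^{-j}$. By the Markov property, $\Proba(\|\theta_{jN}\|\geq D_j)\geq(1-\eta)^j$. On the other hand, $\pi_\gamma(\|\theta\|\geq D_j)\leq\gamma/D_j^2\leq(1-\eta)^j/2$. For any $\rho>\rho_{\gamma,p}$, there is thus $M$ such that
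\[
(1-\eta)^j/2\leq M\rho^{jN}\big(1+D_j^pq^{-jp}\big)\qquad\text{for all }j.
\]
Letting $j\to\infty$ gives $\rho_{\gamma,p}^N\geq(1-\eta)^{1+p/2}q^p$. Now let $\gamma\to0$ and then $\eta\to0$.

In the general case, $\|\vartheta_N\|\geq(1-\gamma L)^N\|\theta_0\|$. The same argument then applies with $\Pi=I$ and $q=e^{-L}-2\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:proof_order}

(a) We use the weighted norm argument of~\cite{HM}. Apply Lemma~\ref{lem:overlap} with $A=\varrho=8$ and $y_0=0$, which fixes $\kappa$ and $c_0$. Let $N=\lceil(2+64B_0)/\gamma\rceil$, $K=Q_\gamma^N$ and $U(y)=\|y\|$. Lemma~\ref{lem:moments} gives $KU\leq U/2+1$.

Define $\|\nu\|_*=\int(1+\kappa U/2)\,d|\nu|$. For two points $y,y'$, with $u=U(y)+U(y')$,
\[
\|\delta_yK-\delta_{y'}K\|_*\leq2\|\delta_yK-\delta_{y'}K\|_{\tv}+\kappa+\kappa u/4.
\]
The right side is at most $2-\kappa+\kappa u/4$ if $u\leq8$, and at most $2+3\kappa u/8$ if $u>8$. In both cases it is at most $(1-\kappa/6)(2+\kappa u/2)$. Any signed measure $\nu\neq0$ of total mass zero can be written as
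\begin{equation}\label{eq:jordan}
\nu=\frac1m\iint(\delta_y-\delta_{y'})\,\nu_+(dy)\nu_-(dy'),\qquad m=\nu_+(\R^d)=\nu_-(\R^d).
\end{equation}
It follows that $\|\nu K\|_*\leq(1-\kappa/6)\|\nu\|_*$.

Probability measures with a finite first moment form a complete space for $\|\cdot\|_*$. So $K$ has a unique fixed point $\tilde\pi$ among them, and $\tilde\pi(U)\leq2$. Since $\tilde\pi Q_\gamma$ is also such a fixed point, $\tilde\pi$ is invariant for $Q_\gamma$. Moreover,
\[
\|\delta_yQ_\gamma^n-\tilde\pi\|_{\tv}\leq2(1+\|y\|)(1-\kappa/6)^{\lfloor n/N\rfloor}.
\]
This proves~\eqref{eq:order}, and uniqueness among all probability measures follows. By truncation, the bounds of Lemma~\ref{lem:moments} pass to the limit. Thus $\tilde\pi(U^2)\leq1$, and $\tilde\pi(U^p)\leq A_p^{p/2}$ when the second part of that lemma applies.

(b) It remains to treat $\gamma\in[\gamma_0,\gamma_1]$. On this interval the factor in~\eqref{eq:onestep} is bounded away from $1$. Hence there are $N$ and $b_1$, independent of $\gamma$, such that $U(\theta)=\|\theta\|/b_1$ satisfies $P_\gamma^NU\leq U/2+1$. By~\eqref{eq:global}, the laws $P_\gamma(\theta,\cdot)$ with $U(\theta)\leq8$ and $\gamma\in[\gamma_0,\gamma_1]$ all dominate one positive multiple of $\cU_1$. The argument of (a) applies with constants independent of $\gamma$.

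(c) This is Lemma~\ref{lem:far} with $p=2$.\qed

\subsection{The minorization must be locally uniform}\label{sec:uniformity}

Take $d=1$, $\cL(\theta)=\theta^2/2$ and $\gamma=1/2$. Partition $\R$ into the sets $S_k=\Z+(2^{-k},2^{1-k}]$, $k\geq1$. From $\theta\in S_k$, draw the next iterate from $\mathcal N(\theta/2,1)$ with probability $4^{-k}$. Otherwise, draw it from a mixture of the uniform laws on the nearest component of $S_k$ lying entirely on each side of $\theta/2$, with weights chosen so that the mean is $\theta/2$.

The resulting noise is centered and has bounded variance. For each $\theta$, it has a density bounded below on compact sets. Suppose that $\pi$ is an invariant probability, and choose $j$ with $\pi(S_j)>0$. For $k\neq j$, the stationary flow into $S_k$ is at least $c\,\pi(S_j)4^{-j}2^{-k}$, with $c>0$ absolute. The flow out of $S_k$ is at most $4^{-k}$. The two flows must be equal, which is impossible for large $k$.

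\section{Proof of the Exact Rate}

\subsection{Equicontinuity in total variation}

\begin{lemma}\label{lem:equi}
Under Assumptions~\ref{asm:objective} and~\ref{asm:noise}, for all $A\geq1$ and $\eta>0$ there is $\delta>0$ such that, for all small enough $\gamma$,
\[
\|\delta_yQ_\gamma^n-\delta_{y_0}Q_\gamma^n\|_{\tv}\leq\eta\qquad\text{if }\|y_0\|\leq A,\quad\|y-y_0\|\leq\delta,\quad n\geq1/\gamma.
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be given by Lemma~\ref{lem:overlap}. Split $Y_n-Y_0$ into its drift and martingale parts. By Lemma~\ref{lem:moments}, there is $C_A$ such that $\E\|Y_n-Y_0\|^2\leq C_A\gamma n$ whenever $\|Y_0\|\leq A+1$ and $\gamma n\leq1$.

Choose $M>1$ and an integer $k$ such that $e:=2B_0C_A/(M-1)^2$ satisfies $(1-\kappa)^k+2e/\kappa\leq\eta$. Put $\varrho_j=\delta M^j$, with $\delta$ so small that $\varrho_k\leq1$ and $2B_0\sum_{j<k}\varrho_j^2\leq1$. Let $n_j=\lceil B_0\varrho_j^2/\gamma\rceil$. Take $\gamma$ small enough that, for every $j<k$, we have $\gamma n_j\leq2B_0\varrho_j^2$ and Lemma~\ref{lem:overlap} applies at radius $\varrho_j$. By Chebyshev's inequality, a chain started in $B(y_0,\varrho_j)$ is outside $B(y_0,\varrho_{j+1})$ at time $n_j$ with probability at most $e$.

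Let $\omega_j$ be the supremum, over $y,y'\in B(y_0,\varrho_j)$, of the total variation distance between the laws after $n_j+\dots+n_{k-1}$ steps, so that $\omega_k\leq1$. Apply~\eqref{eq:jordan} to $\nu=\delta_yQ_\gamma^{n_j}-\delta_{y'}Q_\gamma^{n_j}$. Here $m\leq1-\kappa$, and each of $\nu_\pm$ has mass at most $e$ outside $B(y_0,\varrho_{j+1})$. Therefore $\omega_j\leq(1-\kappa)\omega_{j+1}+2e$, and so $\omega_0\leq\eta$. The total number of steps is at most $1/\gamma$.
\end{proof}

\subsection{Spectral stability}

Fix $T\geq1$ and a set $\Gamma$ of step-sizes accumulating at zero. In this subsection, $\gamma$ ranges over $\Gamma$. Put
\[
n_\gamma=\lceil T/\gamma\rceil,\qquad K_\gamma=Q_\gamma^{n_\gamma},\qquad W(y)=1+\|y\|^p.
\]
Let $\mathcal B$ be the Banach space of complex Borel functions with $\|f\|_W=\sup|f|/W<\infty$, and $\mathcal B_c$ its subspace of continuous functions. We assume the following drift and convergence conditions.
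\begin{itemize}
\item[(D)] There are $\varpi\in(0,1)$ and $C$ such that $K_\gamma W\leq\varpi W+C$ for all small $\gamma$.
\item[(C)] There is a Markov kernel $K$ such that $K_{\gamma_k}(y_k,\cdot)\to K(y,\cdot)$ in $\cW_p$ whenever $\gamma_k\to0$ and $y_k\to y$.
\end{itemize}
To remove the constant eigenfunction, define $S_\gamma f=K_\gamma f-K_\gamma f(0)$ on $\mathcal B$ and $Sf=Kf-Kf(0)$ on $\mathcal B_c$. For $j\geq1$ we have $S_\gamma^jf=K_\gamma^jf-K_\gamma^jf(0)$, and likewise for $S$. The next lemma allows us to exchange the limits $n\to\infty$ and $\gamma\to0$, in both directions.

\begin{lemma}\label{lem:spectral}
Let Assumptions~\ref{asm:objective} and~\ref{asm:noise} and conditions \textup{(D)} and \textup{(C)} hold, and let $r>\varpi$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $S$ has no eigenvalue of modulus at least $r$, then there is $C$ such that $\|S_\gamma^j\|\leq Cr^j$ for all $j$ and all small $\gamma$.
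\item If $r>\liminf_{\gamma\to0}\rho_\gamma^{n_\gamma}$, then there is $C$ such that $\|S^j\|\leq Cr^j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} By (D), there is $C'$ such that
\begin{equation}\label{eq:tail}
|S_\gamma f(y)|\leq\big(\varpi W(y)+C'\big)\|f\|_W.
\end{equation}
Convergence in $\cW_p$ implies uniform integrability of $W$. Arguing along sequences, (C) therefore gives, for every $A$,
\[
\lim_{M\to\infty}\limsup_{\gamma\to0}\sup_{\|y\|\leq A}K_\gamma(W\mathbf 1_{W>M})(y)=0.
\]
Split $f$ according to whether $W\leq M$ and use Lemma~\ref{lem:equi}. We find that for all $A,\eta>0$ there is $\delta>0$ such that, for all small $\gamma$ and all $f\in\mathcal B$,
\begin{equation}\label{eq:equi}
|S_\gamma f(y)-S_\gamma f(y')|\leq\eta\|f\|_W\qquad\text{if }\|y\|\leq A,\quad\|y-y'\|\leq\delta.
\end{equation}
Let $\gamma_k\to0$ and let $(f_k)$ be bounded in $\mathcal B$. We record two consequences.
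\begin{enumerate}[label=(\roman*)]
\item By~\eqref{eq:equi} and the Arzel\`a--Ascoli argument, a subsequence of $S_{\gamma_k}f_k$ converges locally uniformly to an element of $\mathcal B_c$.
\item By (C), if $f_k\to f\in\mathcal B_c$ locally uniformly, then $S_{\gamma_k}f_k\to Sf$ locally uniformly.
\end{enumerate}
In particular, $S$ maps $\mathcal B_c$ to itself and satisfies~\eqref{eq:tail} and~\eqref{eq:equi}.

\emph{Step 2: the outer spectrum is discrete.} Fix $r'>\varpi$. Take finitely many continuous functions $\chi_i\geq0$, supported in balls $B(y_i,\delta)$ with $\|y_i\|\leq A$, whose sum is at most $1$ everywhere and equals $1$ on $B(0,A)$. By~\eqref{eq:tail} and~\eqref{eq:equi}, $S_\gamma$ differs from the finite-rank operator $f\mapsto\sum_iS_\gamma f(y_i)\chi_i$ by at most $\varpi+C'/(1+A^p)+\eta$ in norm. This is less than $r'$ for suitable $A$ and $\eta$. By the analytic Fredholm theorem, the spectrum of $S_\gamma$ in $\{|z|>r'\}$ consists of isolated eigenvalues when $\gamma$ is small. The same holds for $S$.

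\emph{Step 3: a uniform lower bound.} Let $\mathcal Z\subset\{|z|>\varpi\}$ be a compact set containing no eigenvalue of $S$. We claim that there is $c>0$ such that
\begin{equation}\label{eq:apriori}
\|(z-S_\gamma)f\|_W\geq c\|f\|_W\qquad\text{for }z\in\mathcal Z,\ f\in\mathcal B\text{ and all small }\gamma.
\end{equation}
Otherwise, there are $\gamma_k\to0$, $z_k\to z\in\mathcal Z$ and $\|f_k\|_W=1$ with $\|z_kf_k-S_{\gamma_k}f_k\|_W\to0$. By (i), a subsequence of $(f_k)$ converges locally uniformly to some $f\in\mathcal B_c$. By (ii), $Sf=zf$, so $f=0$. Thus $S_{\gamma_k}f_k\to0$ locally uniformly along this subsequence, and~\eqref{eq:tail} gives $\limsup\|S_{\gamma_k}f_k\|_W\leq\varpi$. But these norms tend to $|z|>\varpi$, a contradiction.

\emph{Step 4: proof of (a).} Apply~\eqref{eq:apriori} to $\mathcal Z=\{r\leq|z|\leq r+\varpi+C'\}$. By Step 2 and the bound $\|S_\gamma\|\leq\varpi+C'$, the spectrum of $S_\gamma$ lies in $\{|z|<r\}$. The resolvent has norm at most $1/c$ on $|z|=r$. Cauchy's formula gives $\|S_\gamma^j\|\leq r^{j+1}/c$.

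\emph{Step 5: proof of (b).} By Step 2, after decreasing $r$ slightly, we may assume that the circle $|z|=r$ contains no eigenvalue of $S$. Fix $r'\in(\varpi,r)$ and let $\gamma\to0$ along a sequence with $\rho_\gamma^{n_\gamma}<r$. By Steps 2 and 3, the resolvent of $S_\gamma$ exists on this circle and has norm at most $1/c$ there.

Let $f$ be bounded and continuous, and fix $y$. By the definition of $\rho_\gamma$, the series
\[
\sum_{j\geq0}z^{-j-1}S_\gamma^jf(y)
\]
converges for $|z|>\rho_\gamma^{n_\gamma}$. For large $|z|$ it equals $[(z-S_\gamma)^{-1}f](y)$. The set $\{|z|>r'\vee\rho_\gamma^{n_\gamma}\}$ remains connected when the isolated eigenvalues are removed, so the equality also holds on $|z|=r$. Cauchy's estimate yields
\[
|S_\gamma^jf(y)|\leq c^{-1}r^{j+1}\|f\|_WW(y).
\]
Using (ii) $j$ times, we pass to the limit and obtain the same bound for $S^jf$. Truncation and dominated convergence extend it to all $f\in\mathcal B_c$.
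\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof_exact}

\paragraph{The drift condition.} We show that for every $0<a'<p(\lambda\wedge\mu_\infty)$, condition (D) holds with $\varpi=e^{-a'T}$ once $T$ is large enough. Choose $a'/p<b<b'<\lambda\wedge\mu_\infty$. There is $\delta\in(0,1)$ such that $\langle\nabla\cL(\theta),\theta\rangle\geq b'\|\theta\|^2$ outside the annulus $\{\delta\leq\|\theta\|\leq1/\delta\}$. At such points, for small $\gamma$,
\[
\|\theta-\gamma\nabla\cL(\theta)\|^2\leq(1-2\gamma b'+\gamma^2L^2)\|\theta\|^2\leq e^{-2b\gamma}\|\theta\|^2.
\]
Every gradient step multiplies the norm by at most $1-\gamma$, so gradient descent spends at most $1+2\log(1/\delta)/\gamma$ steps in the annulus. Hence $\|\vartheta_n\|\leq C_be^{-b\gamma n}\|\theta_0\|$, with $C_b$ independent of $\gamma,n,\theta_0$. Lemma~\ref{lem:moments} now gives
\[
\|Y_{n_\gamma}\|_{L_p}\leq\big(C_be^{-bT}+\sqrt{A_p\gamma}\big)\|Y_0\|+\sqrt{2A_p}.
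\]
Choose $T\geq1$ with $(4C_be^{-bT})^p\leq e^{-a'T}$. Raising the last display to the power $p$ proves (D) as soon as $\sqrt{A_p\gamma}\leq C_be^{-bT}$.

\paragraph{The limit kernel.} Let $\Sigma$ be the covariance of $\eps(0)$. It is positive definite by the minorization. We prove (C) with
\[
K(y,\cdot)=\mathcal N(e^{-TH}y,\Sigma_T),\qquad\Sigma_t=\int_0^te^{-uH}\Sigma e^{-uH}du.
\]
Throughout, $Y_0$ stays in a bounded set. Put $\omega(\theta)=\cW_p(\cD(\eps(\theta)),\cD(\eps(0)))$. Optimal couplings can be selected measurably~\cite[Corollary 5.22]{Vil}. We may thus generate the noise $\eps_n$ at step $n$ together with a variable $\eps_n^*$ so that, given the past, the pair is an optimal coupling of $\cD(\eps(\theta_n))$ and $\cD(\eps(0))$. The $\eps_n^*$ are then i.i.d. Define
\[
\bar Y_0=Y_0,\qquad\bar Y_{n+1}=(I-\gamma H)\bar Y_n-\sqrt\gamma\,\eps_n^*.
\]
By~\eqref{eq:smooth}, centered i.i.d.\ vectors $\xi_i$ satisfy
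\[
\Big\|\sqrt\gamma\sum_{i<n}(I-\gamma H)^{n-1-i}\xi_i\Big\|_{L_q}^2\leq(q-1)\|\xi_0\|_{L_q}^2\qquad(q\geq2).
\]
Write $\eps_i^*$ as the sum of a bounded centered vector and a centered vector with arbitrarily small $L_p$ norm. Apply the inequality to the first with $q=2p$ and to the second with $q=p$. This shows that the variables $\|\bar Y_n\|^p$ are uniformly integrable over $n$, $\gamma$ and $Y_0$. With the Lindeberg central limit theorem, we get $\cD(\bar Y_{n_\gamma})\to K(y,\cdot)$ in $\cW_p$ as $\gamma\to0$ and $Y_0\to y$.

It remains to compare the two chains. The map $g(y)=y-\sqrt\gamma\nabla\cL(\sqrt\gamma y)$ is $(1-\gamma)$-Lipschitz, and
\[
Y_{n+1}-\bar Y_{n+1}=\big[g(Y_n)-g(\bar Y_n)\big]+\big[g(\bar Y_n)-(I-\gamma H)\bar Y_n\big]-\sqrt\gamma(\eps_n-\eps_n^*).
\]
The ratio $\|\nabla\cL(\theta)-H\theta\|/\|\theta\|$ is bounded and tends to zero at the origin. By uniform integrability, the second bracket has $L_p$ norm $o(\gamma)$, uniformly in $n$. By Assumption~\ref{asm:point}, for each $\eta>0$ we have $\omega(\theta)\leq\eta+C_\eta\|\theta\|$. Since $\|\theta_n\|_{L_p}=O(\sqrt\gamma)$, it follows that $\|\eps_n-\eps_n^*\|_{L_p}=\|\omega(\theta_n)\|_{L_p}=o(1)$, uniformly in $n$. This difference is conditionally centered. So~\eqref{eq:smooth} shows that $x_n=\|Y_n-\bar Y_n\|_{L_p}$ satisfies
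\[
x_{n+1}^2\leq\big((1-\gamma)x_n+o(\gamma)\big)^2+o(\gamma)\leq(1-\gamma)x_n^2+o(\gamma),
\]
where the last step uses convexity of the square. Hence $\sup_nx_n\to0$, which proves (C).

\paragraph{The limit spectrum.} We have $K^j(y,\cdot)=\mathcal N(e^{-jTH}y,\Sigma_{jT})$, with $0\prec\Sigma_T\preceq\Sigma_{jT}\preceq\Sigma_\infty$. Differentiating the Gaussian density with respect to its mean gives $S^jf(y)=O(e^{-\lambda Tj})$ for each $f\in\mathcal B_c$ and each fixed $y$. Thus $S$ has no eigenvalue of modulus greater than $e^{-\lambda T}$. Conversely, if $He=\lambda e$ with $e\neq0$, then $y\mapsto\langle e,y\rangle$ is an eigenfunction with eigenvalue $e^{-\lambda T}$.

\paragraph{Conclusion.} For (a), note that $\lambda\wedge p\mu_\infty\leq p(\lambda\wedge\mu_\infty)$. We can therefore take $a'>a$ in the drift condition, and then $r$ with $e^{-\lambda T}\vee\varpi<r<e^{-aT}$. Lemma~\ref{lem:spectral}(a) gives
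\[
\|\delta_yK_\gamma^j-\delta_0K_\gamma^j\|_{\tv}\leq Cr^jW(y).
\]
Integrate this against the rescaled invariant law $\tilde\pi$, for which $\tilde\pi(W)\leq1+A_p^{p/2}$, and use the triangle inequality. We obtain $\|\delta_yQ_\gamma^n-\tilde\pi\|_{\tv}\leq C'r^{\lfloor n/n_\gamma\rfloor}W(y)$. Since $r^{1/n_\gamma}\leq e^{-a\gamma}$ for small $\gamma$, this proves (a). In particular,
\begin{equation}\label{eq:liminf}
\liminf_{\gamma\to0}(1-\rho_{\gamma,p})/\gamma\geq\lambda\wedge p\mu_\infty.
\end{equation}

For (b), we have $\lambda<p(\lambda\wedge\mu_\infty)$, so we can take $a'>\lambda$, that is, $\varpi<e^{-\lambda T}$. Since $e^{-\lambda T}$ is an eigenvalue of $S$, Lemma~\ref{lem:spectral}(b) forces $\liminf\rho_\gamma^{n_\gamma}\geq e^{-\lambda T}$. Hence $\limsup(1-\rho_\gamma)/\gamma\leq\lambda$. Together with~\eqref{eq:liminf} and $\rho_\gamma\leq\rho_{\gamma,p}$, this proves (b).

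Part (c) follows from (b) if $\lambda<p\mu_\infty$, and from~\eqref{eq:liminf} and Lemma~\ref{lem:far} otherwise.\qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{sec:proof_slow}

\paragraph{The noise.} Let $d\geq2$ and $s=\sqrt{1+2/d}$. Let $Z$ have law $\frac12\mathcal N(0,I/d)+\frac12\cU_s$, so that $\E ZZ^\top=I/d$. Define
\[
v(x)=2+\sin(4\log x)\quad(x>0),\qquad v(0)=2.
\]
According to an independent fair coin, let $\eps(\theta)$ be either $Z$ or $\sqrt{2v(\|\theta\|^2)-1}\,Z$. Its covariance is $v(\|\theta\|^2)I/d$, and its law dominates $\frac14\mathcal N(0,I/d)+\frac14\cU_s$. Since $1\leq v\leq3$, it has all the stated properties, with $\sigma=2s$. We keep the notation $Y_n=\theta_n/\sqrt\gamma$. This differs from the normalized chain by a fixed dilation, which does not affect Lemmas~\ref{lem:equi} and~\ref{lem:spectral}.

\paragraph{The limit diffusion.} Let $\Gamma=\{e^{-\pi k/2}:k\geq1\}$. For $\gamma\in\Gamma$ we have $v(\gamma x)=v(x)$. The increment of the rescaled chain at $y$ thus has mean $-\gamma y$ and covariance $\gamma v(\|y\|^2)I/d$. Consider
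\[
d\mathsf Y_t=-\mathsf Y_t\,dt+\sqrt{v(\|\mathsf Y_t\|^2)/d}\;dB_t,\qquad\mathsf Y_0\neq0.
\]
The process $\|\mathsf Y_t\|^2$ is a diffusion on $(0,\infty)$ with generator
\[
\mathcal Af(x)=\frac{2xv(x)}df''(x)+\big(v(x)-2x\big)f'(x).
\]
Let $\Phi$ be a primitive of $1/v(x)-1/(2x)$. The scale density $e^{d\Phi}$ is not integrable at $0$ or at $\infty$, so neither boundary is reached. As for any such one-dimensional diffusion, the semigroup $(\mathsf T_t)$ is self-adjoint with respect to the normalized speed measure
\[
m(dx)\propto\frac{e^{-d\Phi(x)}}{xv(x)}\,dx.
\]
This is a probability measure with a finite mean.

We apply Lemma~\ref{lem:spectral} with $p=2$ and $T=1$. Condition (D) holds with $\varpi=e^{-1}$ by Lemma~\ref{lem:moments}. For (C), we use the diffusion approximation theorem~\cite[Theorem 11.2.3]{SV} in the following form. Suppose that the means and covariances of the increments, divided by $\gamma$, converge locally uniformly to continuous coefficients with a well-posed martingale problem. Suppose also that the fourth moments of the increments are locally $o(\gamma)$. Then the interpolated chains converge in law whenever their starting points converge.

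This theorem applies once $v$ is modified near $0$ so as to be smooth. Since $\mathsf Y$ does not reach the origin, shrinking the modified region shows that $K_{\gamma_k}(y_k,\cdot)$ converges weakly to $K(y,\cdot):=\cD(\mathsf Y_1\mid\mathsf Y_0=y)$ whenever $y_k\to y\neq0$. By Lemma~\ref{lem:equi} and lower semicontinuity of total variation, the laws $K(y,\cdot)$ have a limit in total variation as $y\to0$. We take it as $K(0,\cdot)$. The same lemma extends the weak convergence to $y=0$. The fourth moment bound of Lemma~\ref{lem:moments} upgrades it to convergence in $\cW_2$, and (C) follows.

\paragraph{A bottleneck.} Let $0<c<1\wedge\limsup_k(1-\rho_{\gamma_k})/\gamma_k$. If there is no such $c$, there is nothing to prove. Let $f$ be a nonconstant smooth function on $(0,\infty)$ whose derivative has compact support, and put $\bar f=f-m(f)$. Apply Lemma~\ref{lem:spectral}(b), with $r=e^{-c}$, to $y\mapsto f(\|y\|^2)$. It shows that $\mathsf T_jf(x)$ is within $Ce^{-cj}(1+x)$ of a constant. Hence $\langle\bar f,\mathsf T_j\bar f\rangle_m=O(e^{-cj})$. On the other hand, the spectral theorem and Jensen's inequality give
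\[
\langle\bar f,\mathsf T_j\bar f\rangle_m\geq\Var_m(f)\exp\Big(-j\frac{\langle f,-\mathcal Af\rangle_m}{\Var_m(f)}\Big).
\]
Letting $j\to\infty$ and integrating by parts, we obtain
\begin{equation}\label{eq:rayleigh}
c\leq\frac1{\Var_m(f)}\int\frac{2xv(x)}df'(x)^2\,m(dx).
\end{equation}

The function $\Phi$ does not depend on $d$, and it satisfies $\Phi'(1)=0$ and $\Phi''(1)=-1/2$. There are therefore disjoint nondegenerate compact intervals $I_-<I_0<I_+$ in $(1/2,2)$ and an absolute $\kappa>0$ such that
\[
\min_{I_0}\Phi\geq2\kappa+\max_{I_-\cup I_+}\Phi.
\]
It follows that $m(I_0)\leq Ce^{-2\kappa d}\big(m(I_-)\wedge m(I_+)\big)$, with $C$ absolute. Fix $f$ equal to $0$ to the left of $I_0$ and to $1$ to its right. Then $\Var_m(f)\geq\big(m(I_-)\wedge m(I_+)\big)/4$, and~\eqref{eq:rayleigh} gives $c\leq C'e^{-2\kappa d}$ with $C'$ absolute. For $d$ large this is at most $e^{-\kappa d}<1$, which proves the theorem.\qed

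\end{document}
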